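# EXACT WORST-CASE RESIDUALS OF NORM-FREE ALGORITHMS FOR THE SPLIT COMMON NULL POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the limits of the two convergence theorems of Dilshad, Akram and Ahmad for the consistent split common null point problem in real Hilbert spaces. Let the linear operator $A$ be nonzero, with domain of dimension at least two, and take the step size used in their proofs. For every $N\ge1$, the worst-case residual at the $N$th iterate of their first algorithm is exactly $\frac12\sqrt{1+\|A\|^2}$ times the initial distance to the solution set. For their second algorithm, anchored at the starting point with weights tending to zero, the worst case tends to the same value. Every positive square summable sequence occurs, on a single problem, as the residuals of the first algorithm at every fourth iterate. Finally, with the slightly different step size printed in their algorithms, each convergence theorem holds for a given $A$ if and only if $\|Ax\|<\sqrt2\|x\|$ for all $x\ne0$.

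*Keywords and phrases:* Split common null point problem, self-adaptive step size, last iterate, lower bound, operator norm.

*Mathematics subject classification (2020):* 47H05, 47J25, 65K15.

## 1. Introduction

Split problems model inverse problems in which one condition is imposed on the unknown and another on its image under a linear map. Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. The split feasibility problem (in short, SFP) of Censor and Elfving [4] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed convex sets. Byrne et al. [3] extended it to the split common null point problem (in short, SCNPP) for maximal monotone operators $B_1,B_2$:

$$\text{find } x\in H_1 \text{ such that } 0\in B_1(x) \text{ and } 0\in B_2(Ax). \tag{1.1}$$

The SFP is the case of normal cones $B_1=N_C$, $B_2=N_Q$. We denote the solution set by $\Pi$ and call the problem consistent if $\Pi\neq\emptyset$. Fix $\lambda>0$, let $F_i=I-(I+\lambda B_i)^{-1}$, and put

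$$g(x)=F_1x+A^*F_2Ax,\qquad r(x)=\big(\|F_1x\|^2+\|F_2Ax\|^2\big)^{1/2},\qquad \Lambda=1+\|A\|^2 .$$

The *residual* $r$ vanishes exactly on $\Pi$. For a starting point $x_0$ we write $R=\operatorname{dist}(x_0,\Pi)$.

The step size in [3] depends on $\|A\|$. López et al. [10] removed this dependence for the SFP, and Wang [15] did so for split fixed point problems; see also [16]. For (1.1), Wang's step is

$$Sx=x-\gamma(x)g(x),\qquad \gamma(x)=\frac{\|F_1x\|^2+\|F_2Ax\|^2}{\|g(x)\|^2}. \tag{1.2}$$

For an SFP with $A=I$, this is the extrapolated parallel projection step of Pierra [11]. Dilshad, Akram and Ahmad [6] gave a weak convergence theorem for an iteration of this type and a strong convergence theorem for an anchored version. Their proofs compute with (1.2), whereas their algorithms are printed, perhaps by misprint, with

$$\widetilde Sx=x-\widetilde\gamma(x)g(x),\qquad \widetilde\gamma(x)=\frac{\|F_1x\|^2+\|A^*F_2Ax\|^2}{\|g(x)\|^2}. \tag{1.3}$$

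We treat both steps.

For $x_{n+1}=Sx_n$, the argument of [6, 15] yields

$$\sum_{n\ge0}r(x_n)^2\le\Lambda R^2. \tag{1.4}$$

Thus the best of $x_0,\dots,x_N$ has residual at most $R\sqrt{\Lambda/(N+1)}$. For related methods a rate is known at the last iterate as well. With the constant step $1/\Lambda$, the standard estimate for firmly nonexpansive maps gives $r(x_N)\le\sqrt\Lambda R(N+1)^{-1/4}$. For the SFP, the bound of Drori and Teboulle [7] improves this to $R\sqrt{\Lambda/(2N+1)}$. Gu and Yang [9] found the exact last-iterate rate of the proximal point algorithm, which is the case $A=0$. The parameter-free Halpern method of Diakonikolas [5] gives $\|g(x_N)\|=O(1/N)$ without knowledge of $\Lambda$.

For the SFP, (1.2) is also Polyak's step [12] for the convex Lipschitz function $r$. A last-iterate bound of order $N^{-1/4}$ for Polyak's method is announced in the preprint [17]; we return to it in Remark 2.2.

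Motivated by these results, we ask whether (1.4) can be improved to a rate for $r(x_N)$. It cannot, for any $A\neq0$ with $\dim H_1\ge2$. Theorem 2.1 computes the worst case exactly and shows that it is the same after $N$ steps as after one. Theorem 2.2 shows that square summability is the only restriction on positive residuals $r(x_{4k})$. Theorem 2.3 identifies the operators $A$ for which the theorems of [6] hold with (1.3).

The form of Theorem 2.2 is suggested by the theorem of Greenbaum, Pták and Strakoš [8] on GMRES. Building a convex function from prescribed values and subgradients is a standard device; see [14].

We write $\rightharpoonup$ for weak convergence. The maps $F_i$ are firmly nonexpansive, and $F_iz\in\lambda B_i(z-F_iz)$; see [1]. We need two further facts.

LEMMA 1.1. [1] *Let $\Pi\ne\emptyset$. If $\|x_n-p\|$ is nonincreasing for every $p\in\Pi$, and every weak cluster point of $\{x_n\}$ lies in $\Pi$, then $\{x_n\}$ converges weakly to a point of $\Pi$.*

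LEMMA 1.2. *Let $w_0,\dots,w_k\in\mathbb R^2$ have strictly decreasing first coordinates, and let the slopes $c_i$ of the chords $[w_i,w_{i+1}]$ decrease with $i$. Put $c_{-1}=\infty$ and $c_k=-\infty$. If a line through $w_i$ has slope in $(c_i,c_{i-1})$, then all the points lie on or above it.*

Indeed, the chords form the graph of a convex function, and the line supports it.

## 2. Main results

All problems in this section are consistent. Put $Kx=(x,Ax)$ and $v(x)=(F_1x,F_2Ax)$, so that $g=K^*v$, $r=\|v\|$ and $\|K\|^2=\Lambda$. Firm nonexpansiveness gives

$$\langle g(x)-g(z),x-z\rangle=\langle v(x)-v(z),K(x-z)\rangle\ge\|v(x)-v(z)\|^2. \tag{2.1}$$

Hence $r$ is $\sqrt\Lambda$-Lipschitz, and

$$\langle g(x),x-p\rangle\ge r(x)^2\qquad(p\in\Pi). \tag{2.2}$$

In particular, $g$ vanishes exactly on $\Pi$, where we set $\gamma=\widetilde\gamma=1$. Then $\gamma\ge1/\Lambda$ and $\widetilde\gamma\ge1/2$ everywhere. With $T=S$ or $T=\widetilde S$, and with the stopping test omitted, the algorithms of [6] are as follows.

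ALGORITHM 2.1. *Choose $x_0\in H_1$ and compute $x_{n+1}=Tx_n$.*

ALGORITHM 2.2. *Choose $x_0,u\in H_1$ and $\alpha_n\in(0,1)$, and compute $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$.*

We begin with the upper bounds. Part (i) below is the known estimate behind (1.4).

LEMMA 2.1. *For $x\in H_1$ and $p\in\Pi$:*

(i) *$\|Sx-p\|^2\le\|x-p\|^2-\|x-Sx\|^2$ and $r(x)^2\le\Lambda\|x-Sx\|^2$;*

(ii) *$r(Sx)\le\frac12\sqrt\Lambda\,\|x-p\|$.*

*Proof.* Write $v,g,\gamma$ for the values at $x$, and put $\Delta=\gamma g$, $z=Sx-p$, $v^+=v(Sx)$. Then $\langle g,\Delta\rangle=\|v\|^2$, so $\langle g,z\rangle\ge0$ by (2.2). Part (i) follows from $x-p=z+\Delta$ and $\|\Delta\|^2=\gamma\|v\|^2$.

By (2.1), $\|v^+-v\|^2\le\|v\|^2-\langle v^+,K\Delta\rangle$, that is, $\|v^+\|^2\le\langle v^+,2v-K\Delta\rangle$. By (2.2), $\|v^+\|^2\le\langle v^+,Kz\rangle$. Adding these and using the Cauchy–Schwarz inequality, we get

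$$
\begin{aligned}
4\|v^+\|^2&\le\|2v+K(z-\Delta)\|^2=4\langle g,z\rangle+\|K(z-\Delta)\|^2\\
&\le\Lambda\|z+\Delta\|^2-4(\Lambda\gamma-1)\langle g,z\rangle\le\Lambda\|x-p\|^2.\qquad\square
\end{aligned}
$$

For the lower bounds, let $A\ne0$ and $\dim H_1\ge2$. Choose a unit vector $h\in H_2$ with $\sigma=\|A^*h\|>0$; note that $\sigma$ can be arbitrarily close to $\|A\|$. Let $e_2=A^*h/\sigma$, and let $e_1\perp e_2$ be a unit vector. We write $(t,y)$ for $te_1+ye_2$, and $z^{(1)},z^{(2)}$ for the coordinates of a point $z$ of this plane.

We take $B_2=N_Q$, where $Q$ is one of

$$Q_0=\{z:\langle z,h\rangle=0\},\qquad Q_-=\{z:\langle z,h\rangle\le0\}.$$

At $x=(t,y)$ we have $F_2Ax=\sigma yh$ and $A^*F_2Ax=\sigma^2ye_2$, except that both vanish if $Q=Q_-$ and $y\le0$. Put $\tau=\sigma^2$ if $T=S$, and $\tau=\sigma^4$ if $T=\widetilde S$. Also put

$$\beta=1+\sigma^2,\qquad\omega=\sigma^2\beta,\qquad\kappa=(\sigma^4+\tau)/\omega,$$

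so that $\kappa=1$ for $T=S$.

We say that a vector $a$ *steers* $x$ to $x'$ if $F_1x=a$ implies $Tx=x'$. Our data will depend on a parameter $\delta\downarrow0$. A line has *reduced slope* $\mu$ if its slope divided by $\beta\delta$ tends to $\mu$.

LEMMA 2.2. *Let $x=(t,y)$, $x'=(t',y')$ and $\Delta=x-x'\ne0$, with $y>0$ if $Q=Q_-$.*

(i) *The vector $a$ steers $x$ to $x'$ if, for some $\eta>0$,*

$$a=\eta\Delta-\sigma^2ye_2,\qquad \eta\|\Delta\|^2=\|a\|^2+\tau y^2. \tag{2.3}$$

(ii) *Let $y=\zeta\delta$ and $\Delta=(d,Y)+O(\delta)$, where $\zeta,d>0$ and $Y$ are fixed. Put $\mu=\kappa\zeta d/(d^2+Y^2)$. For small $\delta$, (2.3) has a solution with*

$$a^{(1)}=\omega\zeta\mu\delta^2+O(\delta^3),\qquad a^{(2)}=-\sigma^2\zeta\delta+O(\delta^2),$$

*and the last error is $O(\delta^3)$ if $Y=0$. Thus $w=x-a$ equals $(t,\beta\zeta\delta)+O(\delta^2)$, and the line through $w$ normal to $a$ has reduced slope $\mu$.*

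(iii) *If $T=S$, (2.3) holds and $w=x-a$, then*

$$\langle a,w-x'\rangle=\sigma^2yy',\qquad \langle a,(t',0)-w\rangle=-\eta y'(y-y').$$

*Proof.* (i) If $F_1x=a$, then $g(x)=\eta\Delta$ and the step size is $1/\eta$.

(ii) Eliminating $a$ from (2.3) gives

$$\|\Delta\|^2\eta^2-\big(\|\Delta\|^2+2\sigma^2y\Delta^{(2)}\big)\eta+\kappa\omega y^2=0. \tag{2.4}$$

Its smaller root is $\eta=\kappa\omega\zeta^2\delta^2/(d^2+Y^2)+O(\delta^3)$. Substitute this into (2.3).

(iii) We have $\langle a,w-x'\rangle=\langle a,\Delta\rangle-\|a\|^2=\sigma^2y^2-\sigma^2y(y-y')$. The second identity follows from the first, since $a^{(2)}=\eta(y-y')-\sigma^2y$. $\square$

For fixed $A$, let $W_N$ be the supremum of $r(x_N)/R$ over all consistent problems (1.1) and all $x_0\notin\Pi$. For Algorithm 2.2 we fix $\{\alpha_n\}$ and take $u=x_0$.

THEOREM 2.1. *Let $A\ne0$, $\dim H_1\ge2$ and $N\ge1$.*

(i) *For Algorithm 2.1 with $T=S$,*
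$$W_N=\tfrac12\sqrt{1+\|A\|^2}.$$

(ii) *For Algorithm 2.2 with $T=S$ and $u=x_0$,*
$$\tfrac12\sqrt\Lambda\,(1-\alpha_{N-1})\le W_N\le\tfrac12\sqrt\Lambda\,(1+4\alpha_{N-1}).$$

(iii) *For $T=\widetilde S$, both lower bounds hold with $\|A\|^2/\sqrt\Lambda$ in place of $\frac12\sqrt\Lambda$.*

*The lower bounds hold already for SFPs in which $C$ is an intersection of $N$ half-spaces and $Q$ is a hyperplane.*

*Proof.* Regard Algorithm 2.1 as the case $\alpha_n=0$. Let $T=S$ and $p=P_\Pi x_0$. By Lemma 2.1(i), all $x_n$ and $Sx_n$ lie within distance $R$ of $p$. Hence $\|x_N-Sx_{N-1}\|\le2\alpha_{N-1}R$. The upper bounds follow from Lemma 2.1(ii) and the Lipschitz continuity of $r$.

For the lower bounds, take $Q=Q_0$ and a small $\varepsilon>0$. For $0\le n\le N-1$, prescribe

$$x_n=(t_n,\zeta_n\delta),\qquad \zeta_n=1-n\sqrt\varepsilon,\qquad t_0=1,\quad t_n=1-\varepsilon^{N-n}\ \ (n\ge1).$$

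For $n\le N-2$, we need $Tx_n$ to equal $x_n'=(x_{n+1}-\alpha_nx_0)/(1-\alpha_n)$. Here

$$x_n-x_n'=(d_n,0)+O(\delta),\qquad d_n=\frac{1-t_{n+1}}{1-\alpha_n}-(1-t_n)>0.$$

For the last step, prescribe $x_{N-1}'=x_{N-1}-(Y,Y)$ with $Y=\kappa(1-2\varepsilon)/2$. Let $a_n$ steer $x_n$ to $x_n'$ as in Lemma 2.2(ii). Put $w_n=x_n-a_n$ for $n<N$, and $w_N=0$.

The line through $w_n$ normal to $a_n$ and the chord $[w_n,w_{n+1}]$ have reduced slopes, respectively,

$$\mu_n=\frac{\kappa\zeta_n}{d_n},\qquad c_n=\frac{\sqrt\varepsilon}{t_n-t_{n+1}}\qquad(n\le N-2),$$

$$\mu_{N-1}=\frac{\zeta_{N-1}}{1-2\varepsilon},\qquad c_{N-1}=\frac{\zeta_{N-1}}{t_{N-1}}.$$

As $\varepsilon\to0$, $\mu_n$ has exact order $\varepsilon^{n+1-N}$ for $n\le N-1$, and $c_n$ has exact order $\varepsilon^{n+3/2-N}$ for $n\le N-2$. Also $t_{N-1}\ge1-\varepsilon$. Hence, for small $\varepsilon$,

$$\mu_0>c_0>\mu_1>\dots>\mu_{N-1}>c_{N-1}.$$

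Fix such an $\varepsilon$. For small $\delta$ we have $a_n^{(2)}<0$, and Lemma 1.2 shows that $w_0,\dots,w_N$ belong to

$$C=\{z\in H_1:\langle a_n,z-w_n\rangle\le0\ \text{ for }0\le n<N\}.$$

Therefore $P_Cx_n=w_n$ for $n<N$. With $B_1=N_C$ we obtain $F_1x_n=a_n$, so the algorithm generates the prescribed points. Moreover $0\in\Pi$ and $x_0\notin\Pi$, so $0<R\le\sqrt{1+\delta^2}$.

Now let $\delta\to0$. The point $x_N$ stays bounded and $x_N^{(2)}\to-(1-\alpha_{N-1})Y$. Also $a_0/\|a_0\|\to-e_2$ and $w_0\to(1,0)$. Thus

$$\|F_1x_N\|\ge\frac{\langle a_0,x_N-w_0\rangle}{\|a_0\|}\to(1-\alpha_{N-1})Y,\qquad \|F_2Ax_N\|\to\sigma(1-\alpha_{N-1})Y.$$

It follows that $W_N\ge\frac12\kappa\sqrt\beta\,(1-2\varepsilon)(1-\alpha_{N-1})$. Let $\varepsilon\to0$ and $\sigma\to\|A\|$, noting that $\kappa=2\sigma^2/\beta$ for $T=\widetilde S$. $\square$

REMARK 2.1. Neither hypothesis can be dropped from (i), since $W_N\le\sqrt{\Lambda/(N+1)}$ in both excluded cases. If $A=0$, then $S$ is a resolvent, so $r(x_n)$ is nonincreasing and (1.4) applies. If $H_1=\mathbb R$, then by (2.2) the iterates move monotonically towards $P_\Pi x_0$. Hence $|g(x_n)|$ is nonincreasing with sum at most $\Lambda R$, and $r(x_N)^2\le R|g(x_N)|$.

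REMARK 2.2. By Theorem 2.1, a bound of the kind announced in [17] cannot hold in terms of the Lipschitz constant and $R$ alone when Polyak's step is divided by the actual squared gradient norm. For general convex functions this can be checked directly. Apply the method to $\max\{s^2,\,2\cdot4^{-n}y,\,t-y\}$, $n\ge1$, from $s=t=y=1$. It halves $s$ for $n$ steps and then moves $y$ to $0$, where the value is $1$.

The problem in Theorem 2.1 depends on $N$. To obtain a single problem we join finite pieces of orbits. From here to Remark 2.3, $T=S$.

DEFINITION 2.1. A *block of length* $L>0$ consists of a fixed number $k$ of points $z_i$ and vectors $a_i$ in the plane, together with numbers $\varphi_i\ge0$. These are defined for all small $\delta>0$ and all $y'\in(0,\delta^2)$. With $w_i=z_i-a_i$ and $\ell_i(z)=\varphi_i+\langle a_i,z-w_i\rangle$, we require for all $i,l$:

(a) $z_1=(L,\theta\delta)$ for a constant $\theta>0$, and $a_i$ steers $z_i$ to $z_{i+1}$, where $z_{k+1}=(0,y')$;

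(b) $a_i^{(1)}>0>a_i^{(2)}$, $w_i^{(1)}\le L$ and $w_i^{(2)}\ge\delta^2$;

(c) $\ell_i(w_l)\le\varphi_l$ and $\ell_i(0)\le0$;

(d) for each fixed $z$ in the plane, $\ell_i(z)/\|a_i\|\to-z^{(2)}$ as $\delta\to0$, uniformly in $y'$.

LEMMA 2.3. *Let a sequence of blocks for the same $Q$ have summable lengths. Their parameters can be chosen, and the blocks translated along $e_1$, so that in the concatenated sequence each $a_n$ steers $z_n$ to $z_{n+1}$, and*

$$\ell_n(w_m)\le\varphi_m,\qquad\ell_n(0)\le0\qquad\text{for all }m,n. \tag{2.5}$$

*Proof.* Number the blocks by $j\ge0$. Put $q_j=\sum_{i\ge j}L_i$ and translate block $j$ by $q_{j+1}e_1$. This preserves steering and (d).

Choose $\delta_0>\delta_1>\cdots$ successively. For $j\geq1$, take $\delta_j$ so small that $\theta_j\delta_j<\delta_{j-1}^2$ and that, for every admissible $y'$, the affine functions of block $j$ are negative at $(q_0,\delta_{j-1}^2)$. This is possible by (d). The choice $y_j'=\theta_{j+1}\delta_{j+1}$ then links consecutive blocks.

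By (b) and (c), the affine functions of block $j$ are nonpositive on $\{t\le q_{j+1},\ y\ge0\}$. This quadrant contains $0$ and the points $w_m$ of all later blocks. For $j\geq1$ they are also nonpositive on $\{t\le q_0,\ y\ge\delta_{j-1}^2\}$, which contains the points $w_m$ of all earlier blocks. Since $\varphi_m\ge0$, this and (c) give (2.5). $\square$

THEOREM 2.2. *Let $A\ne0$ and $\dim H_1\ge2$. Consider Algorithm 2.1 with $T=S$, and let $\varepsilon_k>0$ for $k\ge0$.*

(i) *There exist a consistent SCNPP and a starting point with*
$$r(x_{4k})=\varepsilon_k\quad\text{for all }k\ge0$$
*if and only if $\sum\varepsilon_k^2<\infty$. One can take $B_1$ to be a subdifferential and $B_2$ the normal cone of a half-space.*

(ii) *If $\sum\varepsilon_k<\infty$, there exist a consistent SFP, with $Q$ a hyperplane, and a starting point with $r(x_{4k})\ge\varepsilon_k$ for all $k$.*

*In particular, for every positive sequence $\rho_n\to0$, some consistent SFP and starting point give $\limsup_n r(x_n)/\rho_n=\infty$.*

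*Proof.* (i) Necessity is (1.4). For sufficiency take $Q=Q_-$. Let $Y_1,\dots,Y_m>0$, where $m\ge0$, and put $M=(\sum Y_i^2)^{1/2}$. We first construct a block in which these numbers occur as residuals.

Take $s_0>0$ with $s_0\ge5M$. For $i<m$ put $s_{i+1}=s_i-d_i$, where $d_i$ is the smaller root of

$$d^2+Y_{i+1}^2=s_id/2.$$

If $s_i\ge4M$, this root is real and $0<d_i\le\min\{s_i/4,\ 4Y_{i+1}^2/s_i\}$. Then $s_{i+1}^2\ge s_i^2-8Y_{i+1}^2$. By induction $s_i^2\ge17M^2$ for all $i$, so the construction is well defined. Put

$$\nu=\frac{(\delta,-1)}{\sqrt{1+\delta^2}},\qquad P_i=(s_m+s_i,\ s_i\delta),\qquad Z_i=P_i+Y_i\nu .$$

The points of the block are $P_0,Z_1,P_1,\dots,Z_m,P_m$, and its length is $s_0+s_m\le2s_0$.

For small $\delta$ we have $Z_i^{(2)}<0$, so $F_2AZ_i=0$. Hence the vector $Y_i\nu$ steers $Z_i$ to $P_i$ and gives $r(Z_i)=Y_i$. We attach to it the number $\delta^{3/2}$. Its point $w$ is $P_i$, and its affine function is

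$$\ell_i'(z)=\delta^{3/2}+Y_i\langle\nu,z-P_i\rangle .$$

At $P_i$ take the vector $a_i$ of Lemma 2.2(ii), with $\zeta=s_i$. For $i<m$ we have $\Delta=(d_i,Y_{i+1})+O(\delta)$, so $\mu_i=2$. For $i=m$ we have $\Delta=(2s_m,0)+O(\delta)$ uniformly in $y'$, so $\mu_m=\frac12$. Put

$$w_i=P_i-a_i,\qquad\varphi_i=\tfrac12\omega\delta^2(s_i^2-s_m^2),\qquad\ell_i(z)=\varphi_i+\langle a_i,z-w_i\rangle .$$

Conditions (a), (b) and (d) follow from these formulas and Lemma 2.2(ii).

We check (c) for small $\delta$. For $l\ne i$,

$$\ell_i(w_l)-\varphi_l=\omega\delta^2\Big[(\mu_i-1)s_i(s_l-s_i)-\tfrac12(s_l^2-s_i^2)\Big]+O(\delta^3).$$

If $i<m$, the bracket equals $-\frac12(s_l-s_i)^2<0$. If $i=m$, both of its terms are negative. Next,

$$\ell_i(0)=-\tfrac12\omega\delta^2(s_i^2+4s_is_m+s_m^2)+O(\delta^3)<0\qquad(i<m),$$

while $\ell_m(0)=-\eta y'(s_m\delta-y')<0$ by Lemma 2.2(iii). Also $\ell_i(P_l)=O(\delta^2)\le\delta^{3/2}$. Finally, $\langle\nu,P_l\rangle=s_m\delta/\sqrt{1+\delta^2}$ for every $l$. Therefore $\ell_i'(P_l)=\delta^{3/2}$, and

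$$\ell_i'(w_l)=-Y_i\sigma^2s_l\delta+O(\delta^{3/2})<0,\qquad\ell_i'(0)=-Y_is_m\delta+O(\delta^{3/2})<0.$$

So we have a block with $2m+1$ points.

Now divide the nonnegative integers into consecutive finite intervals $I_j$ such that

$$\sum_j\Big(\sum_{k\in I_j}\varepsilon_k^2\Big)^{1/2}<\infty .$$

This is possible because the tails of $\sum\varepsilon_k^2$ tend to zero. For each $j$, let $Y_1,\dots,Y_m$ list the numbers $\varepsilon_k$, $k\in I_j$, in order, each twice except the last, which appears once. Take $s_0=5M$. This block has $4|I_j|-1$ points. Follow it by the one-point block with $m=0$ and $s_0=2^{-j}$. The lengths are summable, so Lemma 2.3 applies.

Using all affine functions of the concatenated sequence, define on $H_1$

$$f(z)=\max\Big\{0,\ \sup_n\ell_n(z)\Big\},\qquad B_1=\lambda^{-1}\partial f .$$

The function $f$ is convex and lower semicontinuous. By (2.5), $f(0)=0=\min f$, so $f$ is proper and $0\in\Pi$. Again by (2.5), $f(w_n)=\ell_n(w_n)$. Hence $a_n\in\partial f(w_n)$, that is, $F_1z_n=a_n$. The concatenated sequence is therefore an orbit of $S$. Taking its second point as $x_0$, we get $r(x_{4k})=\varepsilon_k$.

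(ii) Take $Q=Q_0$, all $\varphi_i=0$, and

$$z_1=(\tfrac{22}3,21\delta),\quad z_2=(\tfrac73+\delta,\ \delta-1),\quad z_3=(\tfrac73,\delta),\quad z_4=(2,\tfrac56\delta),\quad z_5=(0,y').$$

The estimates below are uniform for $0<y'<\delta/2$. Lemma 2.2(ii) provides $a_1,a_3,a_4$, whose normal lines have reduced slopes $\frac{105}{26}$, $3$ and $\frac5{12}$.

At $z_2$ we have $\Delta=(\delta,-1)$. For $\delta=0$, equation (2.4) has the simple roots $\sigma^2$ and $\beta$. We take the root $\eta=\beta+O(\delta)$. Writing $w_2-z_3=(\xi_1,\xi_2)$, we obtain

$$a_2=(\beta\delta+O(\delta^2),\ -1-\xi_2),\qquad\xi_1=-\sigma^2\delta+O(\delta^2),\qquad\xi_2=O(\delta).$$

So the line normal to $a_2$ has reduced slope $1$. The first identity of Lemma 2.2(iii) reads

$$-\omega\delta^2-\xi_2-\xi_2^2=\sigma^2\delta(\delta-1)+O(\delta^3),$$

whence $\xi_2=\sigma^2\delta-2\omega\delta^2+O(\delta^3)$. Since $w_3-z_3=(O(\delta^2),\ \sigma^2\delta+O(\delta^3))$, we have

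$$w_3-w_2=\big(\sigma^2\delta+O(\delta^2),\ 2\omega\delta^2+O(\delta^3)\big).$$

Thus $w_1,w_3,w_2,w_4,0$ have decreasing first coordinates, with the following reduced slopes.

| Point | $w_1$ | $w_3$ | $w_2$ | $w_4$ |
|---|---|---|---|---|
| Line $\ell_i=0$ | $105/26$ | $3$ | $1$ | $5/12$ |
| Chord to the next point | $4$ | $2$ | $1/2$ | $5/12$ |

Apply Lemma 1.2 to all five points for the first three lines, and to the first four points for the last line. This gives all of (c) except $\ell_4(0)\le0$, which follows from Lemma 2.2(iii). Conditions (a), (b) and (d) follow from the expansions. The residual at $z_2$ tends to $\sqrt\beta$, so it exceeds $1$ for small $\delta$.

The equations (2.3) are homogeneous. Multiplying all points and vectors by $\varepsilon_k$ therefore gives a block of length $22\varepsilon_k/3$. Apply Lemma 2.3 and put $C=\{z\in H_1:\ell_n(z)\le0\text{ for all }n\}$. By (2.5), $0\in\Pi$ and $P_Cz_n=w_n$. Starting from the second point gives $r(x_{4k})\ge\varepsilon_k$.

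For the last assertion, choose increasing $k_j$ with $\rho_{4k_j}\le4^{-j}$. Apply (ii) with $\varepsilon_{k_j}=2^{-j}$, and with $\varepsilon_k=2^{-k}$ for the other indices. $\square$

REMARK 2.3. One cannot prescribe all the residuals $r_n=r(x_n)$. Put $D_n=\|x_n-x_{n+1}\|$, so that $\|g(x_n)\|D_n=r_n^2$. If $r_m\ge8r_n$ and $\|x_m-x_n\|\le D_n$, then (2.1) gives

$$\langle g(x_m),x_m-x_n\rangle\ge(r_m-r_n)^2-r_n^2\ge\tfrac34r_m^2 .$$

Hence $\|x_{m+1}-x_n\|^2\le\|x_m-x_n\|^2-\frac12D_m^2$.

Suppose that $r_{n+1}\ge8r_n$ for $N-J\le n<N$. By induction on $m$, each such $n$ satisfies $\sum_{m=n+1}^ND_m^2\le2D_n^2$. With Lemma 2.1(i), this yields $r_N^2\le\Lambda D_N^2\le\Lambda(2/3)^JR^2$. The square summable sequence formed from the strings $8^{-J}/J,\dots,8^{-1}/J,1/J$, $J=1,2,\dots$, violates this bound.

We now turn to the convergence of the algorithms with the printed step (1.3).

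THEOREM 2.3. *Let $T=\widetilde S$. For a bounded linear operator $A$, the following are equivalent.*

(i) *$\|Ax\|<\sqrt2\,\|x\|$ for every $x\ne0$.*

(ii) *For every consistent SCNPP and every $x_0$, Algorithm 2.1 converges weakly to a point of $\Pi$.*

(iii) *For every consistent SCNPP, all $x_0,u$, and all $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, Algorithm 2.2 converges strongly to $P_\Pi u$.*

*Proof.* Assume (i), which allows $\|A\|=\sqrt2$ if the norm is not attained. The operator $G=2I-AA^*$ is positive semidefinite. It is injective, because $Gy=0$ with $y\ne0$ would give $x=A^*y\ne0$ with $A^*Ax=2x$.

Fix $p\in\Pi$ and put $E(x)=\|x-p\|^2-\|\widetilde Sx-p\|^2$. With $a=F_1x$ and $b=F_2Ax$, expansion gives

$$E(x)=\widetilde\gamma\Big[\|a\|^2+2\langle a,x-a-p\rangle+\langle Gb,b\rangle+2\langle b,Ax-b-Ap\rangle\Big]. \tag{2.6}$$

All four terms are nonnegative. Using $2\langle g,A^*b\rangle=\|g\|^2+\|A^*b\|^2-\|a\|^2$, we also obtain

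$$\|x-\widetilde Sx-A^*b\|^2=(2\widetilde\gamma-1)\|a\|^2\le2E(x). \tag{2.7}$$

We claim that

$$z_k\rightharpoonup z,\quad E(z_k)\to0\qquad\Longrightarrow\qquad z\in\Pi,\quad\widetilde Sz_k\rightharpoonup z. \tag{2.8}$$

Since $\widetilde\gamma\ge\frac12$, each of the four terms in (2.6) tends to zero. The sequence $b_k=F_2Az_k$ is bounded and $Gb_k\to0$, so $b_k\rightharpoonup0$ by injectivity. We now argue as in [2]. If $w\in\lambda B_2(y)$, then

$$
\begin{aligned}
0&\le\langle b_k-w,Az_k-b_k-y\rangle\\
&=\langle b_k,Az_k-b_k-Ap\rangle+\langle b_k,Ap-y\rangle-\langle w,Az_k-b_k-y\rangle\to\langle-w,Az-y\rangle .
\end{aligned}
$$

By maximality $0\in B_2(Az)$. The same argument gives $0\in B_1(z)$, and (2.7) gives $\widetilde Sz_k\rightharpoonup z$. This proves (2.8).

For Algorithm 2.1 we have $E\geq0$ and $\sum E(x_n)<\infty$. So (ii) follows from (2.8) and Lemma 1.1.

For Algorithm 2.2 take $p=P_\Pi u$. Since $E\ge0$, the sequences $\{x_n\}$ and $\{\widetilde Sx_n\}$ are bounded. For each $\varepsilon>0$ there is $c>0$ such that

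$$\langle u-p,\widetilde Sx_n-p\rangle\le\varepsilon+cE(x_n)\qquad\text{for all }n.$$

Otherwise, letting $c\to\infty$ and using (2.8), we would find $z\in\Pi$ with $\langle u-p,z-p\rangle\ge\varepsilon$, contradicting $p=P_\Pi u$. Hence, for large $n$,

$$
\begin{aligned}
\|x_{n+1}-p\|^2&\le(1-\alpha_n)\big[\|x_n-p\|^2-E(x_n)+2\alpha_n(\varepsilon+cE(x_n))\big]+\alpha_n^2\|u-p\|^2\\
&\le(1-\alpha_n)\|x_n-p\|^2+3\varepsilon\alpha_n .
\end{aligned}
$$

Since $\sum\alpha_n=\infty$, we get $\limsup\|x_n-p\|^2\le3\varepsilon$. This proves (iii).

Conversely, suppose that $\|Ax\|\ge\sqrt2\|x\|$ for some $x\ne0$. Then $h=Ax/\|Ax\|$ satisfies $\sigma=\|A^*h\|\ge\sqrt2$. Put $e=A^*h/\sigma$, $B_1=0$, $B_2=N_{Q_0}$ and $x_0=u=e$. Then $\Pi=e^\perp$ and $\widetilde S(ye)=-(\sigma^2-1)ye$, so (ii) fails.

For (iii) we use alternating weights, in the spirit of Suzuki's counterexample for Halpern's iteration [13]. Let $\alpha_n=2^{-n-3}$ for even $n$, and $\alpha_n=1/(n+2)$ for odd $n$. Writing $x_n=(-1)^ny_ne$, we have

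$$y_{n+1}=(\sigma^2-1)(1-\alpha_n)y_n-(-1)^n\alpha_n .$$

By induction, $y_n\ge1-2\sum_{k<n,\ k\text{ even}}\alpha_k\ge\frac23$. Thus (iii) fails. $\square$

EXAMPLE 2.1. The numerical example of [6] has $A=-I$, for which $S=\widetilde S$. A small change separates the two steps. Let $H_1=H_2=\mathbb R$, $\lambda=1$, $B_1(x)=x-1$, $B_2(y)=2(y+2)$ and $Ax=-2x$. Then $\Pi=\{1\}$, $F_1x=\frac12(x-1)$ and $F_2Ax=-\frac43(x-1)$. Therefore

$$Sx-1=\tfrac{41}{114}(x-1),\qquad\widetilde Sx-1=-\tfrac{151}{114}(x-1).$$

Algorithm 2.1 converges with (1.2), and diverges with (1.3) from every $x_0\ne1$.

## 3. Conclusions

The printed step (1.3) gives the two convergence theorems of [6] exactly when $\|Ax\|<\sqrt2\|x\|$ for all $x\ne0$. The step (1.2) needs no condition on $A$. However, for $A\ne0$ and $\dim H_1\ge2$, its worst-case residual in Algorithm 2.1 never improves after the first iteration, and anchoring at the starting point with vanishing weights does not restore a rate. For Algorithm 2.1, the rate implied by (1.4) is recovered by returning the best iterate instead of the last.

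The examples in Theorems 2.1 and 2.2 are finely tuned and do not describe typical behaviour. The spacing $4$ in Theorem 2.2(i) cannot be replaced by $1$; we have not decided the spacings $2$ and $3$.
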